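# Level $b$ of the Lipschitz Risk Hierarchy Takes $b^{2/3}$ Calibration Observations to Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower confidence bound on optimal class risk can show that no Lipschitz decoder of a given representation is accurate enough. Kumar and Kargaran (2026) obtain such bounds from a nondecreasing hierarchy $\mathcal W_b$ of expected block scores. With $n$ calibration observations, their bounds reach at most level $n$. We prove that the highest level a certificate can be guaranteed to reach is of order $n^{3/2}$. On every pseudometric feature space, a score on blocks of three observations certifies $\sqrt{\mathcal W_b}$ up to an expected shortfall of order $\max\{1,b/n\}\sqrt{\log(1/\alpha)/n}$ at confidence $1-\alpha$. At fixed accuracy, the score can be learned from $O(b)$ development observations, and its validity does not depend on how they were generated. An example on the vertices and face centers of a cube shows that no certificate has a smaller worst-case shortfall, up to a universal constant, even if it is designed with exact knowledge of the evaluation law. The same example shows that bounded scores on pairs cannot replace scores on triples.

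## 1. Introduction

Excluding a decoder class requires evidence that all of its members have large population mean squared error (MSE). For Lipschitz decoders, the evidence consists of conflicts: pairs of observations whose targets differ by more than their predictions are allowed to differ.

To illustrate how much data this takes, suppose that one pair in a million conflicts. In each conflict the targets are $0$ and $1$, and the predictions may differ by at most $1/2$. If conflicts are spread evenly over the population, every decoder has MSE at least $1/16$. If they all involve one subpopulation of mass $10^{-6}$, some decoder has MSE at most $10^{-6}$. In the first case, the minimum empirical MSE becomes appreciable only at about $10^6$ observations. However, the two cases also differ in how often two conflicts share an observation, and such triples appear at about $10^4$ observations. We show that this saving is available on every problem and that no larger saving is.

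*The block hierarchy.* Let $a_b$ be the minimum empirical MSE of a Lipschitz decoder on $b$ independent and identically distributed (iid) observations, and let $\mathcal W_b=\frac b{b-1}\mathbb E a_b$. Kumar and Kargaran (2026) prove that $\mathcal W_b$ is a nondecreasing lower bound on optimal class risk. Each lower confidence bound they compute from $n$ observations is at most $a_n$ or at most an average of block scores. Its expectation is therefore at most $\mathcal W_n$. We ask which levels $b>n$ other certificates can reach.

*Calibration sample size.* For failure probability $\alpha$, write

$$
\ell=\log\frac3\alpha,\qquad t_{n,b}=\max\Big\{1,\frac bn\Big\}\sqrt{\frac\ell n}.
$$

For targets in $[0,1]$ and $\alpha\le1/20$, we prove

$$
\sup_{\text{problems}}\ \inf_{\text{certificates }L}\ \mathbb E\big(\sqrt{\mathcal W_b}-\sqrt L\big)_+\ \asymp\ \min\{1,t_{n,b}\}, \tag{1}
$$

with universal constants (Corollary 8). Suppose that level $b$ excludes a class at a small MSE threshold $\tau$, with margin $\mathcal W_b\ge4\tau$. The worst-case number of calibration observations needed to certify the exclusion is then

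$$
n\asymp\frac\ell\tau+\Big(\frac{b^2\ell}{\tau}\Big)^{1/3}. \tag{2}
$$

Neither formula involves a dimension or a covering number.

*Methods and scope.* For the upper bound, we average optimal block multipliers to obtain a weight on pairs of observations. The certificate rewards weighted conflicts and penalizes weighted pairs that share an observation. Its validity rests on an exponential inequality that needs no bound on degrees in the conflict graph (Lemma 3). For the lower bound, we concentrate all conflicts on a small subpopulation while almost preserving the law of two observations (Proposition 6). The results concern calibration sample size. We do not claim savings in computation or in total data.

## 2. Related Work

*Confidence bounds on optimal class risk.* Müller, Luo, and Barber (2025, Theorem 4) prove that every distribution-free lower confidence bound $L$ from $n$ observations satisfies $\Pr\{L>a_N\}\le\alpha+n^2/(2N)$ for $N\ge n$. Thus no certificate passes levels of order $n^2$. They show that what happens between $n$ and $n^2$ depends on the class. Piecewise constant functions attain the upper end, and linear functions with Gaussian covariates attain the lower end. We show that the worst case for Lipschitz decoders lies strictly between these ends, at $n^{3/2}$.

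*Verification with untrusted advice.* A certificate that is tailored to one law and valid under all laws is a form of verification in the sense of Goldwasser et al. (2021). Mutreja and Shafer (2023) prove a lower bound of order $\sqrt{\mathrm{VC}}$ on the verifier's sample size and match it for unions of intervals. Bun, Desai, and Ferreira Pinto (2026) derive further protocols from identity testers. These bounds depend on the complexity of the class. Ours depend on the level at which the hierarchy detects the risk, and they apply when all covering numbers are infinite.

*Pair and triple counts.* The closest precedent for the exponent $2/3$ is generalized uniformity testing, which compares two-way and three-way collision counts (Batu and Canonne, 2017; Diakonikolas, Kane, and Stewart, 2018). We borrow that comparison. In their problem the support is unknown, and knowing it restores the exponent $1/2$. Our lower bound holds when the entire evaluation law is known. Counts of adjacent edges also underlie degree-variance tests for random graphs (Arias-Castro and Verzelen, 2014; Ouadah, Robin, and Latouche, 2020). Those tests are calibrated under a specified graph model, whereas our certificate must be valid under every law.

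*Conflict graphs and averaging.* Matchings of violated pairs are a standard tool in property testing (Fischer et al., 2002; Berman, Raskhodnikova, and Yaroslavtsev, 2014). Averaging the optimal solutions of random instances is familiar from stochastic matching (Manshadi, Oveis Gharan, and Saberi, 2012). We learn our weights by bagging (Breiman, 1996), motivated by its stability for arbitrary base procedures (Soloff, Barber, and Willett, 2024).

## 3. Class Risk and Certificates

*Prediction problems.* A problem consists of a feature space $\mathcal U$ with a jointly measurable, finite pseudometric $d$, a constant $\kappa\ge0$, and an evaluation law $P$ on $\mathcal Z=\mathcal U\times[0,1]$. Other bounded target intervals reduce to this one by rescaling. Let $\mathcal G$ be the class of measurable $\kappa$-Lipschitz decoders $g:\mathcal U\to[0,1]$. For any law $Q$ on $\mathcal Z$, set

$$
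R_Q(g)=\mathbb E_Q(Y-g(U))^2,\qquad R^*(Q)=\inf_{g\in\mathcal G}R_Q(g).
$$

The *violation* of $z=(u,y)$ and $z'=(u',y')$ is

$$
w(z,z')=\big(|y-y'|-\kappa d(u,u')\big)_+\in[0,1].
$$

By the triangle inequality, every $g\in\mathcal G$ satisfies

$$
w(z,z')\le|y-g(u)|+|y'-g(u')|. \tag{3}
$$

*Block scores.* For a block $z_1,\dots,z_b$, let $v$ be the unique minimizer of $\sum_i(y_i-v_i)^2$ subject to $v_i-v_j\le\kappa d(u_i,u_j)$ for all $i,j$. Write $e_i=|y_i-v_i|$. Clipping shows that $v\in[0,1]^b$, so $e_i\le1$. For an iid block from $P$, define

$$
a_b=\frac1b\sum_ie_i^2,\qquad \bar a=\mathbb Ea_b=\mathbb Ee_1^2,\qquad \mathcal W_b=\frac b{b-1}\,\bar a .
$$

The hierarchy theorem of Kumar and Kargaran (2026) states that $\mathcal W_2\le\mathcal W_3\le\dots\le R^*(P)$, with convergence to $R^*(P)$ on compact metric spaces.

*Certificates.* A *certificate* is a possibly randomized statistic $L=L(Z_1,\dots,Z_n)\ge0$ such that

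$$
Q^n\{L>R^*(Q)\}\le\alpha\qquad\text{for every law }Q\text{ on }\mathcal Z. \tag{4}
$$

The choice of statistic may depend on $(\mathcal U,d,\kappa)$, on development data, and even on $P$. Its accuracy is measured under $P$, but (4) must hold for all $Q$.

Throughout, $C$ denotes a universal constant that may change between occurrences. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and $\operatorname{kl}$ is the binary Kullback–Leibler divergence. Sums over several indices run over ordered tuples of distinct indices unless stated otherwise.

## 4. Risk Lower Bounds from Three Observations

### 4.1 Multipliers of a Block

**Lemma 1 (Multipliers with bounded row sums).** *Every block has a symmetric nonnegative matrix $\Lambda=\Lambda(z_1,\dots,z_b)$ with zero diagonal such that*

$$
\sum_j\Lambda_{ij}=e_i\quad\text{for all }i,\qquad \sum_{i<j}\Lambda_{ij}\,w(z_i,z_j)=\sum_ie_i^2. \tag{5}
$$

*The matrix can be chosen measurably, and so that permuting the block permutes its rows and columns.*

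*Proof.* The constraints are linear, so the Karush–Kuhn–Tucker conditions give multipliers $\phi_{ij}\ge0$, supported on tight constraints, with $y_i-v_i=\sum_j(\phi_{ij}-\phi_{ji})$. Decompose the flow $\phi$ into cycles and into paths from indices with $y_i>v_i$ to indices with $y_j<v_j$. For such $i,j$, let $\Lambda_{ij}=\Lambda_{ji}$ be the total flow on paths from $i$ to $j$. Set all other entries to zero. The row sums are then $e_i$.

Suppose that a path runs from $i$ to $j$. Adding its tight constraints and using the triangle inequality gives $v_i-v_j\ge\kappa d(u_i,u_j)$. Feasibility forces equality, so $w(z_i,z_j)=e_i+e_j$. Multiplying by $\Lambda_{ij}$ and summing proves the second identity.

The matrices with the stated properties form a nonempty compact convex set. Choose its unique element of least Euclidean norm. This choice commutes with permutations. It is a semialgebraic function of the targets and distances, and hence measurable. ∎

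### 4.2 A Score on Triples

A *weight* is a symmetric measurable function $\lambda:\mathcal Z^2\to[0,b]$. Its *degree* under $Q$ is $s(z)=\int\lambda(z,z')\,Q(dz')$. Writing $\lambda_{ij}=\lambda(Z_i,Z_j)$ and $w_{ij}=w(Z_i,Z_j)$, define

$$
A(\lambda,Q)=\mathbb E_Q[\lambda_{12}w_{12}],\qquad B(\lambda,Q)=\mathbb E_Q[\lambda_{12}\lambda_{13}]=\int s^2\,dQ .
$$

Thus $A-B$ is the expectation of a score on three observations.

**Proposition 2 (Triples reach every level).** *Every weight $\lambda$ and every law $Q$ satisfy $A(\lambda,Q)-B(\lambda,Q)\le R^*(Q)$. For $Z_3,\dots,Z_b$ iid from $P$, the weight*

$$
\lambda_P(z,z')=(b-1)\,\mathbb E\,\Lambda_{12}(z,z',Z_3,\dots,Z_b)
$$

*has degree $s_P\le1$ under $P$ and satisfies $A(\lambda_P,P)=2\bar a$ and $B(\lambda_P,P)\le\bar a$. Its expected score under $P$ is therefore at least $(1-1/b)\mathcal W_b$.*

*Proof.* Fix $g\in\mathcal G$ and set $x(z)=|y-g(u)|$. By (3) and symmetry,

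$$
A\le2\int xs\,dQ\le R_Q(g)+B .
$$

Taking the infimum over $g$ proves the first claim.

Lemma 1 shows that $\lambda_P$ is symmetric and at most $b-1$. Exchangeability and (5) give $s_P(z)=\mathbb E[e_1\mid Z_1=z]\le1$. Jensen's inequality then gives $B\le\mathbb Ee_1^2=\bar a$. Finally,

$$
A=(b-1)\binom b2^{-1}\mathbb E\sum_ie_i^2=2\bar a .\qquad\blacksquare
$$

## 5. Population Confidence Bounds

The triple score takes values in $[-b^2,b]$, so a bound based on its range is of no use when $n<b$. Its variance is small under $P$ but can be large under the other laws in (4). The next lemma shows that, for the upper tail, the penalty term compensates for large degrees.

### 5.1 An Exponential Inequality

Let $\Pi$ be a Poisson process on $\mathcal Z$ with finite intensity measure $\mu$ and points $z_1,\dots,z_N$. For nonnegative measurable $f$, the Mecke equations (Last and Penrose, 2017, Chapter 4) state that

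$$
\mathbb E\sum_jf(z_j,\Pi-\delta_{z_j})=\mathbb E\int f(z,\Pi)\,\mu(dz),
$$

$$
\mathbb E\sum_{j,k}f(z_j,z_k,\Pi-\delta_{z_j}-\delta_{z_k})=\mathbb E\iint f(z,z',\Pi)\,\mu(dz)\mu(dz').
$$

**Lemma 3 (Edges and adjacent edges).** *Let $K:\mathcal Z^2\to[0,1]$ be symmetric and measurable, and let $h:\mathcal Z\to[0,1]$ be measurable. With $K_{ij}=K(z_i,z_j)$ and $h_i=h(z_i)$, set*

$$
G_1=\sum_ih_i^2,\qquad G_2=\sum_{i,j}h_iK_{ij},\qquad G_3=\sum_{i,j,k}K_{ij}K_{ik}.
$$

*For $0<\gamma<1/12$, the variable $F=\gamma\big(2G_2-G_3-\frac{G_1}{1-12\gamma}\big)$ satisfies $\mathbb Ee^F\le1$.*

*Proof.* *Reduction.* With $S_i=\sum_{j\ne i}K_{ij}$, we have $2G_2-G_3\le\sum_i(3S_i-S_i^2)\le9N/4$. Hence $N^3e^F$ is integrable. Write $\langle H\rangle=\mathbb E[He^F]$. Since $e^F-1\le Fe^F$, it suffices to prove $\langle F\rangle\le0$.

*Adding points.* Put $K_{iz}=K(z_i,z)$ and $S(z)=\sum_iK_{iz}$. Let $D_z=F(\Pi+\delta_z)-F(\Pi)$, and define the random measure $\tilde\mu(dz)=e^{D_z}\mu(dz)$.

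Add two points $z,z'$ to $\Pi$, and consider the terms that involve both. There are none in $G_1$, and those in $G_2$ are nonnegative. Those in $G_3$ sum to

$$
2\sum_iK_{iz}K_{iz'}+2K(z,z')\big(S(z)+S(z')\big)\le3\big(S(z)+S(z')\big).
$$

Consequently,

$$
F(\Pi+\delta_z+\delta_{z'})\ge F(\Pi)+D_z+D_{z'}-3\gamma S(z)-3\gamma S(z').
$$

Applying the second Mecke equation to the indices $j,k$ of $G_3$ now gives

$$
\langle G_3\rangle\ge\Big\langle\sum_iM_i^2\Big\rangle,\qquad M_i=\int K_{iz}\,e^{-3\gamma S(z)}\,\tilde\mu(dz). \tag{6}
$$

*Absorbing the correction.* Apply the first Mecke equation to the index $j$ of $G_2$ and to the index $i$ of $G_3$. This gives

$$
\langle G_2\rangle=\Big\langle\sum_ih_i\int K_{iz}\,\tilde\mu(dz)\Big\rangle,\qquad
\langle G_3\rangle=\Big\langle\sum_i\int K_{iz}\big(S(z)-K_{iz}\big)\,\tilde\mu(dz)\Big\rangle .
$$

Since $e^{-3\gamma S(z)}\ge1-3\gamma-3\gamma(S(z)-K_{iz})$ and $h_i\le1$, we obtain

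$$
\Big\langle\sum_ih_iM_i\Big\rangle\ge(1-3\gamma)\langle G_2\rangle-3\gamma\langle G_3\rangle. \tag{7}
$$

Combining (6) and (7) with $2h_iM_i\le h_i^2/(1-9\gamma)+(1-9\gamma)M_i^2$ yields

$$
(1-3\gamma)\langle2G_2-G_3\rangle\le\frac{\langle G_1\rangle}{1-9\gamma}.
$$

Because $(1-3\gamma)(1-9\gamma)\ge1-12\gamma$, this proves $\langle F\rangle\le0$. ∎

### 5.2 Validity for Every Weight

For $3\le n\le b$ and a weight $\lambda$ fixed before calibration, define

$$
\widehat A=\frac1{(n)_2}\sum_{i,j}\lambda_{ij}w_{ij},\qquad
\widehat B=\frac1{(n)_3}\sum_{i,j,k}\lambda_{ij}\lambda_{ik},\qquad
\widehat D=\operatorname{clip}_{[0,1]}(\widehat A-\widehat B),
$$

$$
L_\lambda=\Big(\sqrt{\widehat D}-7\,t_{n,b}\Big)_+^2 .
$$

**Theorem 4 (Calibration of the triple score).** *For every weight $\lambda$ and every $\alpha\in(0,1)$, the statistic $L_\lambda$ is a certificate.*

*Proof.* Fix $Q$ and $g\in\mathcal G$. Write $\rho=b/n$ and $t=t_{n,b}$, and set $x(z)=|y-g(u)|$ and $\widehat R=n^{-1}\sum_ix(Z_i)^2$. We apply Lemma 3 with $\mu=nQ$, $K=\lambda/b$, and $h=x/\rho$. The constant $\gamma$ is chosen below.

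*Passing to a fixed sample size.* The number of points $N$ is Poisson with mean and median $n$, so $\mathbb E[e^F\mid N\le n]\le2$. Given $N\le n$, the process can be realized as a uniformly random subsample of size $N$ from $Z_1,\dots,Z_n$. A specified set of $j$ indices is included with probability

$$
\frac{\mathbb E[(N)_j\mid N\le n]}{(n)_j}=\frac{n^jq_j}{(n)_j},\qquad q_j=\frac{\Pr\{N\le n-j\}}{\Pr\{N\le n\}} .
$$

Let $\bar F$ be the average of $F$ over $N$ and the subsample, with $Z_1,\dots,Z_n$ held fixed. By (3) and $q_3\le q_2\le q_1\le1$,

$$
\bar F\ge\frac{\gamma n}{\rho^2}\Big[q_2(\widehat A-\widehat B)-\frac{\widehat R}{1-12\gamma}\Big].
$$

Jensen's inequality gives $\mathbb Ee^{\bar F}\le2$. By Markov's inequality, with probability at least $1-2e^{-\ell}$,

$$
q_2(\widehat A-\widehat B)\le\frac{\widehat R}{1-12\gamma}+\frac{t^2}\gamma. \tag{8}
$$

*Comparison with a fixed decoder.* Hoeffding (1963, Theorem 1) gives $\Pr\{\widehat R\ge q\}\le e^{-n\operatorname{kl}(q\|R_Q(g))}$ for $R_Q(g)<q\le1$. Also, $\operatorname{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hence, with probability at least $1-e^{-\ell}$,

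$$
\sqrt{\widehat R}\le x_0:=\sqrt{R_Q(g)}+t .
$$

Choose the nonrandom value $12\gamma=\sqrt{12}\,t/(x_0+\sqrt{12}\,t)$. On both events, the right side of (8) is at most $(x_0+\sqrt{12}\,t)^2$.

Since $\Pr\{N=n-1\}=\Pr\{N=n\}\le(2\pi n)^{-1/2}$, we have $1-q_2\le2/\sqrt n\le2t$. Thus, with probability at least $1-3e^{-\ell}=1-\alpha$,

$$
\sqrt{\widehat D}\le\sqrt{q_2\widehat D}+1-q_2\le\sqrt{R_Q(g)}+(3+\sqrt{12})\,t\le\sqrt{R_Q(g)}+7t .
$$

This proves $Q^n\{L_\lambda>R_Q(g)\}\le\alpha$. As in Kumar and Kargaran (2026), we finish by taking decoders whose risks decrease to $R^*(Q)$. The corresponding events increase to $\{L_\lambda>R^*(Q)\}$. ∎

### 5.3 Accuracy of the Certificate

The weight $\lambda_P$ depends on $P$. To learn it from development observations $Z'_1,\dots,Z'_m$, draw independent uniform subsets $I_1,\dots,I_m$ of $\{1,\dots,m\}$, each of size $b-2$, and set

$$
\widehat\lambda(z,z')=\frac{b-1}m\sum_{j=1}^m\Lambda_{12}\big(z,z',Z'_{I_j}\big).
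$$

This function is a weight for every development sample. Theorem 4 therefore applies conditionally on that sample, however it was generated.

**Theorem 5 (Sufficient calibration sample size).** *For every problem and all $3\le n\le b$, calibration observations from $P$ give*

$$
\mathbb E\Big(\sqrt{\mathcal W_b}-\sqrt{L_{\lambda_P}}\Big)_+\le C\,t_{n,b}.
$$

*If the $m\ge2b$ development observations are iid from $P$ and independent of the calibration observations, then*

$$
\mathbb E\Big(\sqrt{\mathcal W_b}-\sqrt{L_{\widehat\lambda}}\Big)_+\le C\Big(t_{n,b}+\sqrt{b/m}\Big).
$$

*Proof.* Write $t=t_{n,b}$. We may assume $\bar a>0$.

*Variances for a fixed weight.* For a U-statistic with kernel $\psi$ of order at most three, the variance formula of Hoeffding (1948) gives the upper bound

$$
C\sum_{T\ne\varnothing}n^{-|T|}\,\mathbb E\big(\mathbb E[\psi\mid Z_T]\big)^2,
$$

where $T$ ranges over sets of arguments.

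For $\psi=\lambda_{12}w_{12}$, the second moments in this sum are at most $B$ when $|T|=1$ and at most $bA$ when $|T|=2$.

For $\psi=\lambda_{12}\lambda_{13}$, suppose that the degree satisfies $s\le2$. The conditional expectation given one argument $Z_i$ is at most $2s(Z_i)$. Given two or three arguments, it has mean $B$ and is at most $2b$ or $b^2$, respectively. The second moments are therefore at most $4B$, $2bB$, and $b^2B$. Hence

$$
\operatorname{Var}\widehat A\le Ct^2(A+B),\qquad \operatorname{Var}\widehat B\le Ct^2B\quad\text{if }s\le2. \tag{9}
$$

*Error in the weight.* Take either $\lambda=\lambda_P$ and $\eta=0$, or $\lambda=\widehat\lambda$ and $\eta=5b/m\le5/2$. Let $s,A,B$ refer to $(\lambda,P)$, and put $\zeta^2=\int(s-s_P)^2\,dP$. Proposition 2 and Lemma 10 in Appendix A give

$$
\mathbb EA=2\bar a,\qquad \operatorname{Var}A\le\eta\bar a,\qquad \mathbb E\zeta^2\le\eta\bar a,\qquad B\le(\sqrt{\bar a}+\zeta)^2. \tag{10}
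$$

In particular, $\mathbb E(A+B)\le C\bar a$.

*Large degrees.* Let $H=\{s>2\}$. Because $s_P\le1$, we have $s\le2(s-s_P)$ on $H$. Thus $\int_Hs^2\,dP\le4\zeta^2$ and $\int_Hs\,dP\le2\zeta^2$.

Let $\lambda^0$ equal $\lambda$ when both arguments lie outside $H$, and zero otherwise. Denote its associated quantities by $s^0,B^0,\widehat B^0$. Then $s^0\le2$ and $\widehat B^0\le\widehat B$. By symmetry of $\lambda$,

$$
B-B^0\le\int_Hs^2\,dP+4\int_{H^c}(s-s^0)\,dP\le4\zeta^2+4\int_Hs\,dP\le12\zeta^2 .
$$

*Combining the errors.* Write

$$
\bar a-(\widehat A-\widehat B)=(2\bar a-A)+(A-\widehat A)+(\widehat B-\widehat B^0)+(\widehat B^0-B^0)+(B^0-\bar a).
$$

Apply (9) conditionally on $\lambda$, and use (10) and the bound on $B-B^0$. The expected positive parts of the five terms are at most

$$
\sqrt{\eta\bar a},\qquad Ct\sqrt{\bar a},\qquad12\eta\bar a,\qquad Ct\sqrt{\bar a},\qquad(2\sqrt\eta+\eta)\bar a .
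$$

Since $\bar a\le1$, it follows that

$$
\mathbb E\Big(\sqrt{\bar a}-\sqrt{\widehat D}\Big)_+\le\frac{\mathbb E(\bar a-\widehat D)_+}{\sqrt{\bar a}}\le C(t+\sqrt\eta).
$$

Finally, $\sqrt{L_\lambda}\ge\sqrt{\widehat D}-7t$ and $\sqrt{\mathcal W_b}-\sqrt{\bar a}\le1/b\le t$. ∎

## 6. Limits of Every Certificate

### 6.1 Vertices and Face Centers of a Cube

For $r\ge2$, let $f_j\in[0,1]^r$ have coordinate $j$ equal to $1$ and all other coordinates equal to $1/2$. Take

$$
\mathcal U=\{0,1\}^r\cup\{f_1,\dots,f_r\},\qquad d(u,u')=\|u-u'\|_\infty,\qquad\kappa=1 .
$$

The target is $0$ at the vertices and $1$ at the face centers $f_j$. A vertex $u$ and a face center $f_j$ have violation $u_j/2$. All other violations vanish.

For $\theta\in(0,1]$ and $p\in(0,1)$, the law $P$ produces three types of observation:

- with probability $1-\theta$, the origin;
- with probability $\theta/2$, a face center $f_J$ with $J$ uniform;
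- with probability $\theta/2$, a random vertex with independent $\operatorname{Bernoulli}(p)$ coordinates.

**Proposition 6 (Hidden concentration of conflicts).** *Let $n,b\ge2$, $\theta\in(0,1]$, $\varepsilon,\delta\in(0,1)$, and $\Delta>0$. Suppose that $p=\Delta/(b\theta)\le\varepsilon/2$. There are a dimension $r$, a random law $Q$ on $\mathcal Z$, and a probability measure $\widetilde P$ on $\mathcal Z^n$ such that*

1. $\displaystyle\mathcal W_b\ge\frac{\theta}{16(1+3/\Delta)}$ *under $P$;*
2. $\Pr\{R^*(Q)>\theta\varepsilon/4\}\le\delta$;
3. $\operatorname{TV}(\widetilde P,\mathbb EQ^n)\le\delta$ *and* $\displaystyle\operatorname{KL}(P^n\|\widetilde P)\le\frac{\Delta^2\theta\,(n)_3}{4\varepsilon b^2}$.

*In particular, every certificate satisfies $\widetilde P\{L>\theta\varepsilon/4\}\le\alpha+2\delta$.*

*Proof.* Take $r=NG$, where

$$
N=\Big\lceil\frac{n^2}{\varepsilon\delta}\Big\rceil,\qquad G=b+\Big\lceil\frac{2N}{\delta^2}\exp\frac{n\Delta}{b\varepsilon^2}\Big\rceil .
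$$

*Value of the hierarchy.* In a block from $P$, join two observations when their violation is $1/2$. Each edge $ij$ satisfies $e_i+e_j\ge1/2$. Summing over edges gives $\sum_ie_i\deg_i\ge\frac14\sum_i\deg_i$. Taking expectations and applying Cauchy–Schwarz yields

$$
\bar a\ge\frac{(\mathbb E\deg_1)^2}{16\,\mathbb E\deg_1^2}.
$$

A specified edge is present with probability $p_1=\theta^2p/2$. Conditioning on the type of the common endpoint shows that two specified adjacent edges are present with probability

$$
p_2=(\theta/2)^3\big(2p^2+p(1-p)/r\big).
$$

We have $\mathbb E\deg_1=(b-1)p_1$ and $\mathbb E\deg_1^2=(b-1)\big(p_1+(b-2)p_2\big)$. Since $pr\ge\Delta$,

$$
\frac1{16\mathcal W_b}\le\frac1{bp_1}+\frac{p_2}{p_1^2}\le\frac1\theta\Big(\frac2\Delta+1+\frac1{2pr}\Big)\le\frac{1+3/\Delta}\theta .
$$

*Laws with small risk.* Divide the coordinates into $N$ groups of size $G$. Independently in each group, select one coordinate uniformly. Call it *active* with probability $\varepsilon$ and *silent* otherwise. Given these choices, $Q$ differs from $P$ in two ways:

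- The index $J$ is uniform on the selected coordinates.
- In a random vertex, active coordinates are $\operatorname{Bernoulli}(p/\varepsilon)$ and silent coordinates are zero.

Let $g(u)$ be the distance from $u$ to the set of vertices whose silent coordinates vanish. This decoder is admissible. It equals $0$ at every vertex produced by $Q$, equals $1$ at silent face centers, and equals $1/2$ at active face centers. Hence $R_Q(g)=\theta\widehat\varepsilon/8$, where $\widehat\varepsilon$ is the fraction of selected coordinates that are active. Chebyshev's inequality gives $\Pr\{\widehat\varepsilon>2\varepsilon\}\le1/(N\varepsilon)\le\delta$.

*The comparison measure.* The *pattern* of a sample records the type of each observation and the group of each face center. It has the same law under $P^n$ and $\mathbb EQ^n$. Call it *simple* if the recorded groups are distinct. This fails with probability at most $\binom n2/N\le\delta/2$.

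Fix a simple pattern with $n_1$ face centers and $n_0$ random vertices. Arrange the random vertices as the rows of an $n_0\times r$ matrix. Under $P^n$, its columns are independent with law $\mu=\operatorname{Bernoulli}(p)^{n_0}$. Under $\mathbb EQ^n$, the selected column of each group instead has law

$$
\nu=(1-\varepsilon)\operatorname{Bernoulli}(0)^{n_0}+\varepsilon\operatorname{Bernoulli}(p/\varepsilon)^{n_0}.
$$

The data of a group consist of its columns and its observed face center, if there is one. Under both measures, the data of different groups are independent.

Define $\widetilde P$ by first drawing the pattern. If it is simple, generate the groups containing an observed face center as under $\mathbb EQ^n$, and generate the other groups as under $P^n$. If it is not simple, complete the sample as under $P^n$. We bound both distances with the pattern retained, since forgetting it cannot increase them.

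*Total variation.* Convexity of the $\chi^2$ divergence and $p\le1/2$ give $\chi^2(\nu\|\mu)\le(1+2p/\varepsilon^2)^{n_0}$. In a group with no observed face center, the likelihood ratio of $\mathbb EQ^n$ to $\widetilde P$ is an average of $G$ independent copies of $d\nu/d\mu$. That group has $\chi^2$ divergence $\chi^2(\nu\|\mu)/G$, which also bounds its KL divergence.

Since $n_0\sim\operatorname{Binomial}(n,\theta/2)$, we have $\mathbb E(1+2p/\varepsilon^2)^{n_0}\le\exp(n\Delta/(b\varepsilon^2))$. Summing over groups and using the Pinsker and Jensen inequalities gives

$$
\operatorname{TV}(\widetilde P,\mathbb EQ^n)\le\frac\delta2+\Big(\frac N{2G}\exp\frac{n\Delta}{b\varepsilon^2}\Big)^{1/2}\le\delta .
$$

*Relative entropy.* Only simple patterns, and only groups containing an observed face center, contribute to $\operatorname{KL}(P^n\|\widetilde P)$. The index of that face center is uniform in its group under both measures. Under $\widetilde P$, it identifies the selected column. Each such group therefore contributes $\operatorname{KL}(\mu\|\nu)$.

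We bound this divergence by the chain rule. Let $p'$ be the conditional probability under $\nu$ that entry $i+1$ equals one, given the first $i$ entries. If one of these entries equals one, then $p'=p/\varepsilon$ and

$$
\operatorname{kl}(p\|p')\le-\log(1-p/\varepsilon)\le2p/\varepsilon .
$$

This case has $\mu$-probability at most $ip$. Otherwise,

$$
p'=\frac{p(1-p/\varepsilon)^i}{1-\varepsilon+\varepsilon(1-p/\varepsilon)^i}\in\big[p(1-p/\varepsilon)^i,\ p\big],
$$

so $\operatorname{kl}(p\|p')\le p\log(p/p')\le2ip^2/\varepsilon$. Summing over $0\le i<n_0$ gives $\operatorname{KL}(\mu\|\nu)\le2(n_0)_2\,p^2/\varepsilon$. Since $\mathbb E[n_1(n_0)_2]=(n)_3(\theta/2)^3$, the third assertion follows.

The final statement follows by averaging (4) over $Q$ and applying the second and third assertions. ∎

### 6.2 Sample Size Requirements

**Theorem 7 (Necessary calibration sample size).** *Let $n,b\ge2$, $0<\alpha\le1/20$, and $0<\tau\le10^{-6}\min\{1,t_{n,b}^2\}$. There is a problem on a finite metric space with $\mathcal W_b\ge4\tau$ on which every certificate satisfies $P^n\{L>\tau\}<1/2$.*

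*Proof.* Suppose that an event has probability at least $1/2$ under $P^n$ and at most $5\alpha/4$ under a measure $\widetilde P$. Data processing gives

$$
\operatorname{KL}(P^n\|\widetilde P)\ge\operatorname{kl}\Big(\frac12\,\Big\|\,\frac{5\alpha}4\Big)\ge\frac12\log\frac1{5\alpha}>\frac\ell6,
$$

where the last step uses $\alpha^2<1/375$. It therefore suffices to find $\widetilde P$ with $\operatorname{KL}(P^n\|\widetilde P)\le\ell/6$ and $\widetilde P\{L>\tau\}\le5\alpha/4$ for every certificate.

*Case $\tau\le\ell/(100n)$.* Use a one-point feature space. Let $Y$ be $\operatorname{Bernoulli}(8\tau)$ under $P$ and $\operatorname{Bernoulli}(\tau)$ under $Q$, and take $\widetilde P=Q^n$. The block score is the unbiased sample variance, so $\mathcal W_b=8\tau(1-8\tau)\ge4\tau$. Also, $R^*(Q)\le\tau$ and $\operatorname{KL}(P^n\|Q^n)\le8n\tau\log8\le\ell/6$.

*Case $\tau>\ell/(100n)$.* The assumption on $\tau$ now forces $b>100n$ and $\tau\le10^{-6}\ell b^2/n^3$. Apply Proposition 6 with

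$$
\theta=128\tau,\qquad\Delta=3,\qquad\varepsilon=1/32,\qquad\delta=\alpha/8 .
$$

Since $b\theta>128\ell>192$, the condition $p\le\varepsilon/2$ holds. We obtain $\mathcal W_b\ge4\tau$ and $\theta\varepsilon/4=\tau$, together with

$$
\operatorname{KL}(P^n\|\widetilde P)\le9216\,\tau n^3/b^2\le\ell/6 .\qquad\blacksquare
$$

The cube in the second case has dimension at most $C(b/\alpha)^4$.

**Corollary 8 (Optimal shortfall and sample size).** *For $n\ge3$, $b\ge2$, and $0<\alpha\le1/20$, relation (1) holds. For $0<\tau\le10^{-6}$, consider the least $n\ge3$ such that every problem with $\mathcal W_b\ge4\tau$ has a certificate with $P^n\{L>\tau\}\ge1/2$. This sample size satisfies (2).*

*Proof.* Theorem 5 gives the upper bound in (1) for $b\ge n$. For $b<n$, apply it at level $n$ and use $\mathcal W_b\le\mathcal W_n$ and $t_{n,b}=t_{n,n}$. Theorem 7 with its largest permitted $\tau$ gives the lower bound $\min\{1,t_{n,b}\}/2000$.

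If $\mathcal W_b\ge4\tau$, Markov's inequality and the upper bound in (1) give a certificate with $P^n\{L\le\tau\}\le Ct_{n,b}/\sqrt\tau$. Thus $t_{n,b}^2\le\tau/(4C^2)$ is sufficient. By Theorem 7, $t_{n,b}^2<10^6\tau$ is necessary. Since $t_{n,b}^2=\max\{\ell/n,\ b^2\ell/n^3\}$, solving for $n$ gives (2). ∎

**Corollary 9 (Smaller samples and smaller blocks).**

1. *Fix $\alpha$, and let $2\le n=o(b^{2/3})$ as $b\to\infty$. There are problems with $\mathcal W_b\ge1/16-o(1)$ and thresholds $\tau_b\to0$ such that $P^n\{L>\tau_b\}\le\alpha+o(1)$, uniformly over certificates.*
2. *For every $b\ge7$ and every finite $H$, there is a problem with $\mathcal W_b\ge1/32$ and the following property. If a score $\psi:\mathcal Z^2\to[-H,H]$ satisfies $\mathbb E_{Q^2}\psi\le R^*(Q)$ for all $Q$, then $\mathbb E_{P^2}\psi\le2/b$.*

*Proof.* For the first assertion, apply Proposition 6 with $\theta=1$, $\Delta=1/\varepsilon=(b^2/n^3)^{1/6}$, and $\delta=1/b$. Its conditions hold for large $b$, and the KL bound tends to zero. Take $\tau_b=\varepsilon/4$ and apply Pinsker's inequality.

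For the second, take $n=2$, $\theta=1$, $\Delta=3$, and $\varepsilon=6/b$. The KL bound vanishes, so $\widetilde P=P^2$. Hence

$$
\mathbb E_{P^2}\psi\le\mathbb ER^*(Q)+2H\delta\le\frac3{2b}+(1+2H)\delta,
$$

which is at most $2/b$ for small $\delta$. ∎

On the problem in the second assertion, Proposition 2 supplies a valid triple score with values in $[-b^2,b]$ and expectation at least $(1-1/b)/32$. Three is therefore the smallest block size at which scores bounded in terms of $b$ alone retain a constant fraction of $\mathcal W_b$.

## 7. Discussion and Limitations

*Individual problems.* The exponent $2/3$ is a worst case. Consider the example of Kumar and Kargaran (2026) with $M$ equally likely, well-separated features and independent fair binary targets. Their formula for the hierarchy gives $\mathcal W_n\le n/(8M)$ and $\mathcal W_{2M}\ge1/8$. Their certificates need order $M$ observations, while Theorem 5 needs order $M^{2/3}$. Here order $M^{1/2}$ already suffices at fixed accuracy: one can test uniformity on the $2M$ outcomes (Paninski, 2008) and use $|R^*(Q)-R^*(P)|\le\operatorname{TV}(Q,P)$. Our hard example uses the maximum metric. We do not determine the worst-case exponent for Euclidean features at fixed accuracy.

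*Sampling assumptions.* The calibration observations must be iid and independent of the weight. The development observations may be dependent, simulated, or supplied by an untrusted party without affecting validity. They need to be iid from $P$ only for the accuracy guarantee. We do not claim that the term $\sqrt{b/m}$ in that guarantee is optimal.

*Computational cost.* Each value of $\widehat\lambda$ requires $2m$ convex quadratic programs of size polynomial in $b$. This is more expensive than optimizing one block. The construction is suited to settings in which trusted observations are the scarce resource. We have not optimized its constants or evaluated it experimentally.

## 8. Conclusion

At fixed margin and confidence, any exclusion made by level $b$ of the block hierarchy can be certified with order $b^{2/3}$ calibration observations. A score on triples achieves this on every pseudometric feature space. In the worst case, no certificate improves on it by more than a constant factor, jointly in the level, the threshold, and the confidence.

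## Appendix A. Learning the Weight from Development Data

**Lemma 10 (Variance of the learned degree).** *Let $b\ge3$ and $m\ge2b$, and let the development observations be iid from $P$. Let $\omega$ be either $w$ or the constant function $1$. For every $z$, the variable*

$$
\Phi(z)=\int\widehat\lambda(z,z')\,\omega(z,z')\,P(dz')
$$

*has mean $\int\lambda_P(z,z')\,\omega(z,z')\,P(dz')$ and variance at most $5b\,\sigma^2(z)/m$, where $\sigma^2(z)=\mathbb E[e_1^2\mid Z_1=z]$.*

Since $\int\sigma^2\,dP=\bar a$, the choice $\omega=1$ gives the bound on $\mathbb E\zeta^2$ in (10). The choice $\omega=w$, together with Jensen's inequality, gives the statements about $A$.

*Proof.* Fix $z$ and put $k=b-2$. Define

$$
f(x_0;x_1,\dots,x_k)=(b-1)\,\Lambda_{12}(z,x_0,x_1,\dots,x_k)\,\omega(z,x_0).
$$

This function is symmetric in its last $k$ arguments. Let $g$ be its integral over $x_0$ under $P$, and let $\bar f$ be its symmetrization over all $k+1$ arguments. By (5), $0\le\bar f\le e_1$. Exchangeability and $\sum_j\Lambda_{1j}^2\le e_1^2$ then give

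$$
\mathbb E\bar f^2\le\sigma^2(z),\qquad\mathbb Eg^2\le\mathbb Ef^2\le(b-1)\sigma^2(z). \tag{11}
$$

Let $U(g)$ and $U(\bar f)$ be the complete U-statistics on the development sample. Given that sample, $\Phi(z)$ is an average of $m$ independent values of $g$, each with mean $U(g)$. This proves the claim about the mean, and it gives

$$
\operatorname{Var}\Phi(z)\le\operatorname{Var}U(g)+b\,\sigma^2(z)/m .
$$

The variance bound of Hoeffding (1948) gives $\operatorname{Var}U(\bar f)\le\frac{k+1}m\mathbb E\bar f^2\le b\,\sigma^2(z)/m$. It remains to prove

$$
\mathbb E\big(U(\bar f)-U(g)\big)^2\le\mathbb Ef^2/m, \tag{12}
$$

since (11) and (12) then yield $\operatorname{Var}U(g)\le4b\,\sigma^2(z)/m$.

The function $f-g$ is the sum of the components of the Hoeffding decomposition of $f$ that involve $x_0$:

$$
f-g=\sum_{T\subseteq\{1,\dots,k\}}f_{|T|}(x_0;x_T),\qquad\sum_{c=0}^k\binom kc\mathbb Ef_c^2\le\mathbb Ef^2 .
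$$

Average this identity over all choices of a development index $j$ for $x_0$ and of $k$ other indices for the remaining arguments. We obtain

$$
U(\bar f)-U(g)=\frac1m\sum_{j=1}^m\ \sum_{T\not\ni j,\ |T|\le k}\beta_{|T|}\,f_{|T|}(Z'_j;Z'_T),\qquad
\beta_c=\frac{\binom kc}{\binom{m-1}c}\le2^{-c}.
$$

Terms with different sets $T\cup\{j\}$ are orthogonal, and each set of size $c+1$ occurs $c+1$ times. Applying Cauchy–Schwarz within each set gives

$$
\mathbb E\big(U(\bar f)-U(g)\big)^2\le\frac1m\sum_{c=0}^k(c+1)\binom{m-1}c\beta_c^2\,\mathbb Ef_c^2=\frac1m\sum_{c=0}^k(c+1)\beta_c\binom kc\mathbb Ef_c^2 .
$$

Since $(c+1)2^{-c}\le1$, this proves (12). ∎
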